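# Sharp Noise Thresholds for Robust Training by Sparse Over-parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse over-parameterization (SOP), due to Liu, Zhu, Qu and You, handles label noise by attaching trainable variables $u_i,v_i$ to each sample. Its theory concerns a linear output and the squared loss. Its algorithm uses a softmax, trains $u_i$ with a normalized cross-entropy, and trains $v_i$ with a different loss. We ask how much label noise this algorithm tolerates when it is never stopped.

For two classes and any network, we show that the algorithm has a Lyapunov function, that its noise estimate becomes dense, and that it implicitly descends a bounded nonconvex loss. For linear classifiers with Gaussian features and Massart noise, we determine the critical noise rate exactly. As the floor in the cross-entropy tends to zero, this rate tends to $\log(3/2)/\log(9/2)\approx27.0\%$ for the algorithm as printed, and to about $37.8\%$ if $v_i$ is not trained. From a warm start, it equals $50\%$ if the update of $v_i$ uses a one-hot prediction. Below the threshold, the error reaches and keeps the optimal order $(d+k)/N$, with $N$ samples, dimension $d$ and $k$ further adversarial flips. Above it, the algorithm is inconsistent.

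## 1 Introduction

A network large enough to fit its training set will also fit the wrong labels in it. Liu, Zhu, Qu and You [1] proposed to give those errors somewhere else to go. With one-hot labels $\boldsymbol y_i$, their method adds the correction
$$\boldsymbol s_i=\boldsymbol u_i\odot\boldsymbol u_i\odot\boldsymbol y_i-\boldsymbol v_i\odot\boldsymbol v_i\odot(1-\boldsymbol y_i)$$
to the network output, and trains $\boldsymbol u_i,\boldsymbol v_i$ from a small initialization. For a linear model and the squared loss, they show that this acts as an $\ell_1$ penalty and recovers sufficiently sparse corruptions.

Their classification method [1, Algorithm 1] differs from that model in three ways. The output is a probability vector. The corrected output is floored and renormalized before a cross-entropy is applied. Finally, $\boldsymbol v_i$ is trained with the squared loss while everything else uses the cross-entropy. A footnote adds that rounding the prediction to a one-hot vector speeds up the training of $\boldsymbol v_i$. Since two losses are involved, it is not evident that the algorithm minimizes anything.

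**Overview of results and contribution.** We ask what this algorithm minimizes, and at what noise rate it stops working.

- *Mechanism.* For any two-class network, every $u_i$ reaches the boundary of its constraint in finite time, whether or not the label is clean. A Lyapunov function then decreases, and each slowly moving sample contributes the gradient of an explicit bounded loss.
- *Threshold.* For Gaussian halfspaces, two moments of that loss's derivative give the critical noise rate. Below it, SOP attains the rate that is optimal for clean labels, without logarithmic factors or early stopping. Above it, there is noise for which the error stays bounded below however many samples are given.

In particular, the rounding in the footnote changes which problems the algorithm can solve. Without it, training $v_i$ lowers the threshold.

## 2 Classification with Label Noise by SOP

### 2.1 The Algorithm in Continuous Time

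Let $y_i\in\{\pm1\}$, and let $m_i=m_i(\theta)$ be $y_i$ times the network's logit on sample $i$. The network gives probability $f_i=\sigma(m_i)$ to the observed label and $p_i=1-f_i$ to the other, where $\sigma(m)=1/(1+e^{-m})$.

Only one entry of each of $\boldsymbol u_i,\boldsymbol v_i$ enters $\boldsymbol s_i$. Call these entries $u_i,v_i$ and their squares $U_i,V_i$. With a floor $\epsilon\in(0,1/10]$, the normalized cross-entropy is
$$\ell_i=\log(1+r_i/q_i),\qquad q_i=f_i+U_i,\qquad r_i=\max\{p_i-V_i,\epsilon\}.$$
We initialize $u_i=v_i=\gamma\in(0,1)$. In [1], $q_i$ is floored as well. Since $U_i$ increases, the two definitions coincide when $\epsilon\le\gamma^2$.

With learning-rate ratios $\alpha_u,\alpha_v>0$ and $a=8\alpha_v$, the updates become
$$\dot\theta=\frac1N\sum_i w_i\nabla m_i,\qquad \dot U_i=\frac{4\alpha_uU_ir_i}{q_i(q_i+r_i)}\ \text{ until }U_i=1,\qquad \dot V_i=aV_i(\hat p_i-V_i),\tag{1}$$
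where
$$w_i=-\partial_m\ell_i=\frac{f_ip_i}{q_i}\Big(\chi_i+(1-\chi_i)\frac{\epsilon}{q_i+\epsilon}\Big),\qquad \chi_i=1\{p_i-V_i>\epsilon\}.$$
Note that $0\le w_i\le p_i$. The target $\hat p_i$ is specified next.

On its switching surface, an indicator may take any value in $[0,1]$, measurably in time. This is Filippov's convention [17]. Solutions exist for all time in the model of Section 3.1, and our results hold for every solution.

### 2.2 Three Rules for the Second Noise Variable

Put $m_\epsilon=\log((1-\epsilon)/\epsilon)$. We consider the following rules.

| Rule | Update of $V_i$ | Origin | Interval $I$ | Critical rate as $\epsilon\to0$ |
|---|---|---|---|---|
| soft | $\hat p_i=p_i$ | [1, Algorithm 1] | $\emptyset$ | $0.2696$ |
| frozen | $V_i\equiv0$ | only $u_i$ is used | $(-\infty,m_\epsilon)$ | $0.3785$ |
| hard | $\hat p_i=1\{m_i<0\}$ | footnote in [1, §2.1] | $(0,m_\epsilon)$ | $1/2$ |

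To explain the last two columns, let
$$w_{\rm on}=\frac{\sigma'}{1+\sigma},\qquad w_{\rm off}=\frac{\epsilon\,\sigma'}{(1+\sigma)(1+\epsilon+\sigma)}.$$
The *effective weight* $w$ equals $w_{\rm on}$ on $I$ and $w_{\rm off}$ elsewhere. The *implicit loss* is $\psi(m)=\int_m^\infty w$. The *critical rate* is
$$\eta_c=\min\Big\{\frac12,\frac{A_+}{A_++A_-}\Big\},\qquad A_\pm=\int_0^\infty s\,w(\pm s)\,ds.\tag{2}$$
Appendix A evaluates it.

## 3 Theoretical Analysis with Linear Classifiers

### 3.1 Problem Setup & Main Result

**Problem setup.** Let $x_1,\dots,x_N$ be independent $N(0,I_d)$ vectors, $d\ge2$, and let $\theta_\star$ be a unit vector. Each clean label $\operatorname{sign}\langle x_i,\theta_\star\rangle$ is flipped independently with an unknown probability $\eta(x_i)\le\eta<1/2$. This is *Massart noise*. An adversary who sees the sample then changes up to $k$ labels.

With the resulting labels, put $z_i=y_ix_i$ and $m_i=\langle z_i,\theta\rangle$. Start (1) at
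$$\theta_0=\frac\lambda N\sum_i z_i,\qquad\lambda\ge0.$$
This is the origin, or one gradient step from it. In the linearized network of [1], $d$ plays the role of the rank of the Jacobian.

Let $\varphi(\theta)$ be the angle between $\theta$ and $\theta_\star$, with $\varphi(0)=\pi/2$. The test error against clean labels is $\varphi/\pi$. For $\delta\in(0,1)$, put $D=d+k+\log(1/\delta)$.

**Theorem 3.1.** *Fix a rule and $\epsilon,\gamma,\alpha_u,\alpha_v,\eta,\lambda$. For the hard rule, assume $\lambda\ge\lambda_0$, a constant depending on the other five parameters. There are $c,C>0$, depending only on these six parameters, such that the following hold.*

*(a) If $\eta<\eta_c$, then with probability at least $1-\delta$,*
$$\varphi(\theta_t)\le C\Big(t^{-1/3}+\frac DN\Big)\qquad\text{for all }t>0.$$
*The same bound holds for the fraction of training points whose prediction differs from the clean label.*

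*(b) If $\eta>\eta_c$, there is a flip probability $\eta(\cdot)\le\eta$ with the following property. For $k=0$ and $N\ge CD$, with probability at least $1-\delta$, the trajectory is bounded and $\liminf_{t\to\infty}\varphi(\theta_t)\ge c$.*

*(c) For the soft rule, suppose that $\eta(\cdot)\equiv\eta>\eta_c$, $k=0$, $d\ge C$ and $N\ge CD$. With probability at least $0.9-\delta$, $\liminf_{t\to\infty}\varphi(\theta_t)\ge c\sqrt{d/N}$.*

The order $(d+k)/N$ is optimal. The term $d/N$ is necessary even without noise [15], and $k$ flips can make two targets at an angle of order $k/N$ indistinguishable. Part (c) shows that the threshold also matters for uniform noise.

The proof has two stages.

- Section 3.2 relates the coupled system (1) to the loss $\psi$.
- Section 3.3 shows that, below $\eta_c$, this loss drives $\theta$ along $\theta_\star$ until only about $D$ samples lie near the decision boundary.

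All proofs are in Appendix B.

### 3.2 Lyapunov Function & Implicit Loss

Let $\ell(m,V)$ be the loss at $U=1$, and define
$$e_i=\begin{cases}\ell(m_i,V_i)-\log(1+\epsilon/2)&\text{(soft, frozen)},\\ \ell(m_i,V_i)-\ell(0,V_i)+\psi(0)&\text{(hard)}.\end{cases}$$
Fix a tolerance $\tau\in(0,\epsilon]$. Sample $i$ is *$S$-settled* at time $t$ if $|m_i(t')-m_i(t)|\le\tau$ for all $t'\in[t-S,t]$.

Let $\mathcal N$ be empty for the soft rule, $\{m_\epsilon\}$ for the frozen rule, and $[-\tau,\tau]\cup[m_\epsilon-\tau,m_\epsilon]$ for the hard rule.

**Proposition 3.2.** *For any data and any $C^1$ network, solutions of (1) have these properties.*

*(i) $U_i=1$ for every $i$ and all $t\ge t_0:=3\log(1/\gamma)/(\alpha_u\epsilon)$.*

*(ii) $\psi(m_i)\le e_i\le2$, and $\frac d{dt}\frac1N\sum_ie_i\le-\|\dot\theta\|^2$ for almost every $t\ge t_0$.*

*(iii) There is $S(T)=C_\tau\log(2+T)$, with $C_\tau$ depending only on $\tau,\epsilon,\gamma,a$, such that the following holds. Let $S\ge S(T)$, and let $i$ be $S$-settled at $t\in[t_0+S,T]$. Then $w_i=w(m_i)$ unless $m_i\in\mathcal N$. Moreover, $e_i-\psi(m_i)$ is zero for the soft and frozen rules, and at most $1/(aS)+1\{|m_i|\le\tau\}$ for the hard rule.*

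By (i), the long-run robustness of the algorithm does not come from a sparse noise estimate.

### 3.3 Recovery below the Critical Rate

Write
$$\rho=\|\theta\|,\quad R=\langle\theta,\theta_\star\rangle,\quad H=\theta-R\theta_\star,\quad b(\theta)=\frac{1+\|H\|}{1+\rho},\quad\Delta(\theta)=\varphi+\frac1{1+\rho}.$$
Then $b\le\min\{1,\Delta\}$, and $\Delta\le3b$ when $R\ge0$.

Let $P$ denote expectation over $z=yx$ before the adversary acts. Let $\hat P$ denote the average over the final sample. Put $m=\langle z,\theta\rangle$, $\zeta=\langle z,\theta_\star\rangle$, and
$$\mathcal E(\theta)=P\psi(m)-\psi(-\infty)P(\zeta\le0).$$
Define $\hat{\mathcal E}$ in the same way from $\hat P$.

**Proposition 3.3.** *If $\eta<\eta_c$, then*
$$c\Delta(\theta)\le\mathcal E(\theta)\le C\Delta(\theta),\qquad P[\zeta w(m)]\ge c\,\frac{b(\theta)}{1+\rho},$$
*with constants depending only on $\eta,\epsilon$. For the hard rule, the last inequality is asserted when $R>0$.*

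The integrals in (2) measure two competing forces at large $\rho$. Clean labels near the boundary increase the norm in proportion to $(1-\eta)A_+$. Flipped labels decrease it in proportion to $\eta A_-$.

To pass to the sample, call an intersection of at most three open or closed halfspaces a *cell*. Say that a set has *width at most $b$* if $b\ge1$, or if it lies in
$$\{z:|\zeta|\le b(1+|\langle z,v\rangle|)\}$$
for some unit vector $v\perp\theta_\star$.

**Proposition 3.4.** *For every $\beta\in(0,1)$ there is $C_\beta$ with the following property. If $b_0:=C_\beta D/N\le1$, then with probability at least $1-\delta$ we have $\hat P\langle z,v\rangle^2\le9\|v\|^2$ for all $v$, and*
$$\big|(\hat P-P)(|\zeta|^j1_{\mathcal C})\big|\le\beta b^{1+j},\qquad j=0,1,$$
*for all $b\ge b_0$ and all cells $\mathcal C$ of width at most $b$.*

These estimates give $\rho=O(t^{1/3})$. Since $R\le\rho$, the lower bound on the drift of $R$ forces $b(\theta_t)=O(t^{-1/3})$ on average. The Lyapunov function turns one such time into a bound for all later times, including those at which the sample gradient no longer resembles its expectation.

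## 4 Related Work and Discussion

### 4.1 Prior Work on Implicit Regularization

The $\ell_1$ bias of a difference of squares is studied in [2, 3] and applied to corruptions in [4, 1]. Those results concern the squared loss. Yang et al. [5] study how poor coordination between the variables of SOP harms generalization. We know of no earlier noise threshold or Lyapunov function for the two-loss algorithm.

Eliminating per-sample variables to obtain a robust loss is classical when they carry an explicit penalty [6]. See [7] for per-sample shifts in logistic regression. Here there is no penalty, and the update rule selects the loss. The exponent $1/3$ also appears in the boundary-layer analysis of online softmax classification in [8].

### 4.2 Relationship to Work on Noisy Halfspaces

Bounded symmetric losses are a standard defense against label noise [9]. The loss $\psi$ is asymmetric, and (2) measures the consequence.

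Following [10], efficient learners for Massart halfspaces have used a schedule of shrinking bands [11, 12]. They reach error $d/N$ up to logarithmic factors. Closest in mechanism is the work of Diakonikolas, Kontonis, Tzamos and Zarifis [13]. They run projected SGD on a sigmoid loss whose width is chosen for the target error $\varepsilon$, using $\tilde O(d/\varepsilon^4)$ samples. Proposition 3.3 is related to their gradient bound and to the alignment property in [14].

Both [13] and [14] work on the sphere. The threshold here arises from the radial motion, which that constraint removes. Theorem 3.1 uses no schedule and loses no logarithm, although it concerns a flow and makes no running-time claim. The split into a band and its complement in Proposition 3.4 follows the localization idea of Balcan and Long [16].

### 4.3 Limitations and Future Directions

**Model.** The thresholds are proved for two classes, Gaussian features and a linear logit. Only Proposition 3.2 covers general networks. We do not decide the case $\eta=\eta_c$, or the hard rule started at the origin.

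**Time scales.** In (1), the gradient in $\theta$ is averaged over samples. Our fixed ratios therefore correspond to ratios proportional to $N$ in the normalization of [1]. The constants deteriorate as $\epsilon$ or $\gamma$ tends to zero, and a practical run may stop before the regime described here begins.

## Appendix A: Values of the Critical Rate

We use $A_+=\int_0^\infty\psi(s)\,ds$ and $A_-=\int_0^\infty(\psi(-\infty)-\psi(-s))\,ds$. The limits as $\epsilon\to0$ follow by dominated convergence.

**Soft rule.** Here $w/\epsilon\to\sigma'/(1+\sigma)^2$, so
$$\frac{A_+}\epsilon\to\frac12\int_0^\infty\frac{e^{-s}\,ds}{2+e^{-s}}=\frac12\log\frac32,\qquad\frac{A_-}\epsilon\to\int_0^\infty\frac{e^{-s}\,ds}{1+2e^{-s}}=\frac12\log3.$$
Thus $\eta_c\to\log(3/2)/\log(9/2)$.

**Frozen rule.** Here $\psi\to\log(2/(1+\sigma))$. The identity $\int_0^\infty\log(1+re^{-s})\,ds=-\operatorname{Li}_2(-r)$ gives
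$$A_+\to\frac{\pi^2}{12}+\operatorname{Li}_2(-\tfrac12)\approx0.37405,\qquad A_-\to-\operatorname{Li}_2(-2)-\frac{\pi^2}{12}\approx0.61428.$$

For both rules, $w(-s)>w(s)$ when $s>0$. Hence $\eta_c<1/2$ for every $\epsilon$.

**Hard rule.** Since $m_\epsilon>2$, we have $A_+\ge\frac12\int_0^2s\sigma'(s)\,ds>0.16$. Also $A_-\le\epsilon\int_0^\infty s\sigma'(s)\,ds=\epsilon\log2<0.07$. Thus $\eta_c=1/2$ for every $\epsilon\le1/10$.

## Appendix B: Proofs

Take $\theta_\star$ to be the first coordinate vector, and write $x^1,x^2$ for the first two coordinates of $x$. Constants $c,C$ may change from line to line.

### B.1 Proof of Proposition 3.2

**(i)** Since $r_i\ge\epsilon$ and $q_i\le2$, we have $\dot U_i\ge\frac23\alpha_u\epsilon U_i$ until $U_i=1$.

**(ii)** At $U=1$,
$$\ell(m,V)=\max\Big\{\log\frac{2-V}{1+\sigma(m)},\ \log\frac{1+\epsilon+\sigma(m)}{1+\sigma(m)}\Big\}.$$
Put $\omega(s,V)=-\partial_s\ell(s,V)$. It equals $w_{\rm on}(s)$ where $\sigma(-s)-V>\epsilon$, and $w_{\rm off}(s)$ elsewhere.

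For the soft and frozen rules, $e_i=\int_{m_i}^\infty\omega$ and $\omega\ge w$. For the hard rule, $e_i=\psi(0)-\int_0^{m_i}\omega$, with $\omega\le w$ on $(0,\infty)$ and $\omega\ge w$ on $(-\infty,0)$. So $e_i\ge\psi(m_i)$ in all cases. Since $w,\omega\le\sigma'$, also $e_i\le2$.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Therefore, for almost every $t\ge t_0$,
$$\frac d{dt}\ell(m_i,V_i)=-w_i\dot m_i-\frac{\chi_i\dot V_i}{2-V_i}.$$
The last term vanishes for the frozen rule. For the soft rule, $\chi_i>0$ implies $p_i>V_i$, so $\chi_i\dot V_i\ge0$.

For the hard rule,
$$\dot e_i=-w_i\dot m_i-\frac{(\chi_i-\chi_i^0)\dot V_i}{2-V_i},\qquad \chi_i^0=1\{\tfrac12-V_i>\epsilon\},$$
where we may choose $\chi_i^0\in[0,1]$ freely at equality. If $m_i<0$, then $\dot V_i\ge0$ and $\chi_i\ge\chi_i^0$. If $m_i>0$, both inequalities reverse. If $m_i=0$, take $\chi_i^0=\chi_i$.

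In all cases $\dot e_i\le-w_i\dot m_i$. Finally, $\frac1N\sum_iw_i\dot m_i=\|\dot\theta\|^2$.

**(iii)** The frozen case is immediate. Otherwise $W=1/V_i$ solves $\dot W=a(1-\hat p_iW)$, so $W\le\gamma^{-2}+aT$ on $[0,T]$. Choose $C_\tau$ so that $S\ge S(T)$ implies
$$(\gamma^{-2}+aT)e^{-a\epsilon S/2}<\epsilon/2,\qquad 1/(aS)<\sigma(\tau-m_\epsilon)-\epsilon.$$
If $\hat p_i\ge r\ge\epsilon/2$ on $[t-S,t]$, then $W(t)<1/r+\epsilon/2$. Hence
$$V_i(t)>r-\epsilon/2.\tag{3}$$

For the soft rule it suffices to show $p_i-V_i<\epsilon$. This is clear if $p_i(t)\le\epsilon$. Otherwise use (3) with $r=p_i(t)-\epsilon/2$, which is allowed because $\sigma'\le1/4$ and $\tau\le\epsilon$.

For the hard rule there are three cases.

- If $m_i<-\tau$, then (3) with $r=1$ gives $\omega(\cdot,V_i)=w_{\rm off}$. So $w_i=w(m_i)$ and $e_i=\psi(m_i)$.
- If $m_i>\tau$, then $\hat p_i=0$ on the window, so $V_i\le1/(aS)$. On $(0,\infty)$, $\omega$ and $w$ differ only where $\epsilon<\sigma(-s)\le\epsilon+V_i$. This set lies in $\mathcal N$, and the integral of $\sigma'$ over it is at most $V_i$.
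- If $|m_i|\le\tau$, then $m_i\in\mathcal N$ and $e_i-\psi(m_i)\le\tau$. ∎

### B.2 Proof of Proposition 3.3

Define
$$F(s)=(1-\eta)w(s)-\eta w(-s),\qquad\Gamma(r)=\int_0^rsF(s)\,ds.$$
The function $w/\sigma'$ is nonincreasing on each open half-line, and $\sigma'$ is even. So $F/\sigma'$ is nonincreasing on $(0,\infty)$. In particular, $F$ changes sign there at most once, from positive to negative.

For $\eta<\eta_c$ we have $\Gamma(\infty)=(1-\eta)A_+-\eta A_->0$. It follows that $\Gamma(r)\ge c\min\{r,1\}^2$. A nonincreasing function $\Lambda\ge0$ is a mixture of indicators of initial intervals. Thus
$$\int_0^\infty sF(s)\Lambda(s)\,ds\ge cr^2\Lambda(r)\qquad(0<r\le1).\tag{4}$$

**The loss.** Put $s=\langle x,\theta\rangle$ and $m^\circ=\operatorname{sign}(x^1)s$. Then
$$\mathcal E=\mathbb E\big[(1-\eta(x))\psi(m^\circ)-\eta(x)\big(\psi(-\infty)-\psi(-m^\circ)\big)\big].$$
This is at most $\mathbb E\psi(m^\circ)\le C\Delta$, because $\psi(m)\le1\{m<0\}+e^{-|m|}$. It is at least its value for $\eta(\cdot)\equiv\eta$, which is
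$$\mathcal E_0=\mathbb E\int_{m^\circ}^\infty F=\int_0^\infty F(r)\Pr(|s|\le r)\,dr+(1-2\eta)\,\mathbb E\Big[1\{m^\circ<0\}\int_{-|s|}^{|s|}w\Big].\tag{5}$$
Apply (4) to $\Lambda(r)=\Pr(|s|\le r)/r$. This gives
$$\mathcal E_0\ge c\Pr(|s|\le1)+c\Pr(m^\circ<-1)\ge c\Delta.$$

**The drift.** The case $\theta=0$ is immediate. Otherwise, monotonicity in $\eta(x)$ and symmetry give
$$P[\zeta w(m)]\ge\mathbb E\big[|x^1|F(m^\circ)\big]=2\,\mathbb E[(x^1)_+F(s)].$$
Write $x^1=s\cos\varphi/\rho+Z\sin\varphi$, with $Z$ standard normal and independent of $s$. Then
$$\mathbb E[(x^1)_+\mid s]=(s\cos\varphi/\rho)_++\xi(s),\qquad\xi(s)=\mathbb E_Z\big(Z\sin\varphi-|s\cos\varphi|/\rho\big)_+.$$
The function $\xi$ is even and nonnegative. Let $n_\rho$ be the $N(0,\rho^2)$ density. For $R\ge0$ we obtain
$$P[\zeta w(m)]\ge\frac{2|\cos\varphi|}\rho\int_0^\infty sF(s)n_\rho(s)\,ds+2(1-2\eta)\,\mathbb E[w(s)\xi(s)].$$
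For the soft and frozen rules this also holds when $R<0$, since $F(-s)\ge F(s)$ for $s>0$.

By (4) with $r=\min\{1,\rho\}$, the first term is at least $c|\cos\varphi|/(1+\rho)^2$. On $|s|\le\min\{1,\|H\|\}$ we have $w\xi\ge c\sin\varphi$. So the second term is at least $c\sin\varphi\min\{1/\rho,\sin\varphi\}$.

Use the second term if $\sin\varphi\ge1/(2+2\rho)$, and the first otherwise. Either is then at least $cb/(1+\rho)$. ∎

### B.3 Proof of Proposition 3.4

We use two standard results.

- For $n$ independent, identically distributed points and a class of VC dimension $d'$, with probability $1-e^{-t}$ all counts are within $C\sqrt{n(d'+t)}$ of their means. This is [18, Theorem 8.3.23] together with bounded differences.
- If two Gaussian processes have the same means and the increments of one have larger variances, its expected supremum is at least that of the other (Sudakov–Fernique, [19, Theorem 2.2.3]).

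Let $X$ have rows $x_i$. The first claim follows from $\|X\|\le2\sqrt N+\sqrt d$, which fails with probability at most $e^{-N/2}$.

After replacing $\beta$ by $\beta/4$, it suffices to treat dyadic $b\in[b_0,1]$. Fix a large $K\ge4$ and then a small $\kappa$. Take $C_\beta\ge1/\kappa$, so that $d,k\le\kappa Nb$. Let $\mathcal S=\{|\zeta|\le Kb\}$.

**Inside $\mathcal S$.** We have $P(\mathcal S)\le Kb$. Apply Bernstein's inequality to the number of points in $\mathcal S$. Conditionally on that number, apply the VC bound to intersections of four halfspaces, a class of dimension $O(d)$. The adversary changes each count by at most $k$.

With probability $1-3e^{-\kappa Nb}$, every such intersection $\mathcal C$ therefore satisfies
$$|(\hat P-P)(\mathcal C\cap\mathcal S)|\le C\sqrt{K\kappa}\,b.$$
For $j=1$, integrate over the level sets $\{\pm\zeta>r\}$, $0<r<Kb$. For both values of $j$, the error inside $\mathcal S$ is at most $CK\sqrt{K\kappa}\,b^{1+j}$.

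**Outside $\mathcal S$.** Put $\omega=|\zeta|/b$. Here $\omega>K$, so $|\zeta|^j\le b^j\omega^2/K$. For $b=1$, this bounds both the sample average and the expectation by $9/K$.

For $b<1$, a point of $\mathcal C\setminus\mathcal S$ has $|\langle z,v\rangle|\ge\omega-1\ge3\omega/4$. Hence
$$\omega^2\le16\big(|\langle z,v\rangle|-\omega/2\big)_+^2.\tag{6}$$
The right side does not depend on labels. Its conditional mean given $\omega$ is at most $16e^{-\omega^2/8}$, and $Pe^{-\omega^2/8}\le Cb$. By Chernoff's bound, $\sum_ie^{-\omega_i^2/8}\le CNb$ with probability $1-e^{-Nb}$.

Condition on the $\omega_i$, and define the 1-Lipschitz function
$$\Psi(y)=\big\|(|y|-\omega/2)_+\big\|_2=\max_{\|q\|\le1}\Big(\langle q,y\rangle-\tfrac12\sum_i\omega_i|q_i|\Big).$$
For unit $v,v'$ and $\|q\|,\|q'\|\le1$,
$$\|q\otimes v-q'\otimes v'\|^2\le\|q-q'\|^2+\|v-v'\|^2.$$
Compare $q^\top Xv$ with $\langle q,Z\rangle+\langle v,Z'\rangle$, for independent standard Gaussian vectors $Z,Z'$, subtracting the same penalty from both. Sudakov–Fernique gives
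$$\mathbb E\sup_v\Psi(Xv)\le\mathbb E\Psi(Z)+\sqrt d\le C\sqrt{Nb},$$
where $v$ ranges over unit vectors orthogonal to $\theta_\star$. Gaussian concentration yields $\sup_v\Psi(Xv)^2\le CNb$ with probability $1-e^{-Nb}$.

By (6), the contribution outside $\mathcal S$ is at most $Cb^{1+j}/K$ under both $P$ and $\hat P$. Our choice of $K$ and $\kappa$ makes the total error at most $\beta b^{1+j}$. The failure probabilities sum to at most $Ce^{-\kappa C_\beta D}$, which is at most $\delta$ for large $C_\beta$. ∎

### B.4 Proof of Theorem 3.1(a)

Work on the event of Proposition 3.4. We first record facts that hold for every $\eta<1/2$.

**Widths.** If $b(\theta)<1/4$, then $|R|\ge(1+\rho)/2$. If $\Delta<1/4$, then also $R>0$. The identity $R\zeta=m-\langle z,H\rangle$ now shows that, for all $\theta$:

- the set $\{|m|\le s\}$ has width at most $4(1+s)b(\theta)$;
- the cells $\{m\le s,\zeta>0\}$ and $\{m\ge s,\zeta\le0\}$ have width at most $4(1+|s|)\Delta(\theta)$.

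Since $\mathcal E=\int w(s)[P(m\le s)-P(\zeta\le0)]\,ds$, we get
$$|\hat{\mathcal E}-\mathcal E|\le C\beta(\Delta+b_0)\qquad\text{for all }\theta.\tag{7}$$

**Decomposing $w$.** The function $w$ has at most two jumps, and elsewhere $|w|+|w'|\le Ce^{-|m|}$. It is therefore a signed mixture of indicators of bounded intervals, whose endpoints have exponential tails under the mixing measure.

**Unsettled samples.** Let $\mu_S(t)$ be the fraction of samples that are not $S$-settled. Each has $S\int_{t-S}^t\dot m_i^2>\tau^2$. Also $\frac1N\sum_i\dot m_i^2\le9\|\dot\theta\|^2$, and $\int_{t_0}^\infty\|\dot\theta\|^2\le2$ by Proposition 3.2(ii). Thus
$$\int_{t_0+S}^\infty\mu_S\,dt\le18S^2/\tau^2.\tag{8}$$
Proposition 3.2(ii) also gives, for $t\ge t_*\ge t_0$,
$$\hat{\mathcal E}(\theta_t)\le\hat{\mathcal E}(\theta_{t_*})+\frac1N\sum_i\big(e_i-\psi(m_i)\big)(t_*).\tag{9}$$

Now let $\eta<\eta_c$. We choose $\tau$, then $\lambda_0$, then a large constant $h$, and then $\beta$. We may assume that $b_0$ is below any constant fixed by these choices, since otherwise (a) is trivial.

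Let $T^*$ be the supremum of times up to which
$$\|H\|\le h,\qquad(1+\rho)b_0\le1,\qquad\text{and, for the hard rule, }R\ge1.$$
Proposition 3.4 gives $\rho(0)\le3\lambda$ and $R(0)\ge c\lambda$, so these conditions hold strictly at the start. The constants $c,C$ in Steps 1–3 do not depend on $h$. Those in Steps 1–2 do not depend on $\lambda$ either.

**Step 1: the norm grows slowly.** Take $\beta(1+h)\le1$. Before $T^*$ we have $b(\theta)\ge b_0$, so
$$\hat P(|m|\le s)\le C(1+s)/(1+\rho).\tag{10}$$
Since $0\le w_i\le e^{-m_i}$,
$$\frac d{dt}\frac{\rho^2}2\le\hat P[m_+e^{-m}]\le\frac C{1+\rho}.$$
Hence
$$1+\rho(t)\le C(1+\lambda^3+t)^{1/3}.\tag{11}$$

**Step 2: the component along $\theta_\star$ grows.** Fix $T\le T^*$ and $S=S(T)$. The decomposition of $w$ and Proposition 3.4 give
$$\big|(\hat P-P)[\zeta w(m)]\big|+\big|(\hat P-P)[|\zeta|1_{\mathcal N}(m)]\big|\le C\beta b^2\le C\beta(1+h)\frac b{1+\rho}.$$
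The quantity $P[|\zeta|1_{\mathcal N}(m)]$ is zero for the soft and frozen rules. For the hard rule, $\rho\ge1$, and conditioning on $\langle x,\theta\rangle$ bounds it by $C\tau b/(1+\rho)$.

Choose $\tau$ and $\beta(1+h)$ small. After $t_0$ we have $|w_i-w(m_i)|\le e^{-|m_i|}$. Propositions 3.2(iii) and 3.3 then yield, almost everywhere on $[t_0+S,T]$,
$$\dot R\ge c\frac b{1+\rho}-Y,\qquad Y=\frac1N\sum_{i\text{ unsettled}}|\zeta_i|e^{-|m_i|}.$$

Choose $T_h$ so that $(1+h)\log^2(2+T)\le(1+T)^{1/4}$ for all $T\ge T_h$. We bound $Y$ in two ways.

*Case $T\ge T_h$.* If $b<1/4$, then $|\zeta|e^{-|m|}\le2(1+|\langle z,H\rangle|)/(1+\rho)$. If $b\ge1/4$, bound it by $|\zeta|$. In either case, Cauchy–Schwarz gives
$$Y\le Cb\sqrt{\mu_S}\le\frac c2\frac b{1+\rho}+C(1+h)\mu_S.$$
By (8), the last term has integral at most $C(1+T)^{1/4}$.

*Case $T<T_h$.* Take $\beta\le1/T_h$ and $Q=\sqrt{2\log(2+T)}$. Then
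$$Y\le Q\mu_S+\hat P\big[|\zeta|1\{|\zeta|>Q\}\big]\le Q\mu_S+e^{-Q^2/2}+2\beta.$$
Its integral is again at most $C(1+T)^{1/4}$.

On $[0,t_0+S]$, use $|\dot R|\le3$ and $b\le1$. Altogether, for every $T\le T^*$,
$$R(T)\ge R(0)+c\int_0^T\frac b{1+\rho}\,dt-C(1+T)^{1/4}.\tag{12}$$

Put $\bar T=1+\lambda^3+T$. Using $b\ge1/(1+\rho)$, (11) and $R(0)\ge c\lambda$, we get
$$R(T)\ge c\bar T^{1/3}-C\bar T^{1/4}.\tag{13}$$
This shows that $T^*<\infty$, and that $R\ge2$ from a constant time until $T^*$. For the hard rule, choose $\lambda_0$ so that (13) gives $R\ge2$ on all of $[0,T^*]$.

**Step 3: one good time controls all later times.** Let $T_0\le T\le T^*$, with $T_0$ a large constant, and take $S=T^{1/3}$. By (11), (12) and (8),
$$\int_{T/2}^T(b+\mu_S)\,dt\le CT^{2/3}.$$
So some $t_*\in[T/2,T]$ has $b+\mu_S\le CT^{-1/3}$. At that time $R>0$, hence $\Delta\le3b$. Also $b_0\le b$.

By Proposition 3.2(iii) and (10), the last term in (9) is at most
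$$2\mu_S+\frac1{aS}+\frac C{1+\rho}\le CT^{-1/3}.$$
For small $\beta$, Proposition 3.3 and (7) give $c\Delta-b_0\le\hat{\mathcal E}\le C\Delta+b_0$ everywhere. Thus (9) implies
$$\Delta(\theta_t)\le CT^{-1/3}\qquad\text{for all }t\ge T.\tag{14}$$
This includes $t>T^*$. After enlarging $C$, it also holds for $0<T<T_0$.

**Step 4: closing the argument.** By (11) and (14), $\|H\|\le\rho\min\{1,\varphi\}\le C$ on $[0,T^*]$, with $C$ independent of $h$. Choose $h$ larger than this constant.

The only condition that can become an equality at $T^*$ is then $(1+\rho)b_0=1$. By (11), $T^*\ge cb_0^{-3}$. Taking $T=\min\{t,T^*\}$ in (14) gives
$$\Delta(\theta_t)\le C(t^{-1/3}+b_0).$$

Training points with a wrong prediction lie in two cells of width at most $4\Delta$ and total probability at most $\Delta$. Proposition 3.4 bounds their fraction by $C(\Delta+b_0)$. ∎

### B.5 Proof of Theorem 3.1(b) and (c)

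Here $\eta_c<\eta<1/2$, so the rule is soft or frozen and $\Gamma(\infty)<0$. For a small constant $\nu\ge0$, take
$$\eta(x)=\eta-\nu\,1\{x^1x^2>0\}.$$
Let $g(\theta)=P[zw(m)]$. Its value at $\nu=0$ is $g_0=-\nabla\mathcal E_0$. Both are continuous, by dominated convergence. Moreover, $\|g-g_0\|\le\nu$ and $|\mathcal E-\mathcal E_0|\le2\nu$.

**Step 1: the landscape for uniform noise.** By (5),
$$\mathcal E_0\ge-C/(1+\rho).\tag{15}$$
Since $F(s)+F(-s)\ge0$ and $\Gamma(\infty)<0$, there is $\rho_0$ such that
$$\langle g_0,\theta\rangle=\mathbb E[m^\circ F(m^\circ)]\le2\int_0^\infty sF(s)n_\rho(s)\,ds\le-c/\rho\qquad(\rho\ge\rho_0).\tag{16}$$

Every critical point of $\mathcal E_0$ has negative value, as the following cases show.

- Suppose $\rho>0$ and $0<\varphi<\pi$. Then $\Pr(m^\circ<0\mid s)=\Phi(-|s|\cot\varphi/\rho)$, with $\Phi$ the normal distribution function. So (5) gives $\partial_\varphi\mathcal E_0>0$, and the point is not critical.
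- At $\theta=-\rho\theta_\star$ with $\rho\ge0$, we have $\langle g_0,\theta_\star\rangle=\mathbb E[|x^1|F(-\rho|x^1|)]>0$.
- At $\theta=\rho\theta_\star$ with $\rho>0$, we have $\partial_\rho\mathcal E_0=-\frac2\rho\int_0^\infty sFn_\rho$. Suppose this vanishes. For $\rho'>\rho$, the ratio $n_{\rho'}/n_\rho$ is strictly increasing on $(0,\infty)$. The single sign change of $F$ gives $\int_0^\infty sFn_{\rho'}<0$. Thus $\mathcal E_0$ increases strictly beyond $\rho$ to its limit $0$.

The function $\mathcal E_0$ depends only on $(R,\|H\|)$. By compactness, there is $c_1>0$, independent of $d$, such that
$$\rho\le\rho_0\ \text{ and }\ \|g_0\|\le c_1\quad\Longrightarrow\quad\mathcal E_0\le-c_1.\tag{17}$$

**Step 2: the trajectory is bounded.** For a unit vector $v$, truncate $\langle z,v\rangle$ at $\pm\beta^{-1/2}$. Apply Proposition 3.4 with $b=1$ to its level sets and the decomposition of $w$. Bound the remainder by second moments. This gives
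$$\sup_\theta\|\hat P[zw(m)]-g\|\le C\sqrt\beta.$$
At most a fraction $\beta$ of the samples have $m_i=m_\epsilon$. So, for $S=S(T)$ and almost every $t\in[t_0+S,T]$,
$$\|\dot\theta-g\|\le C\sqrt\beta+3\sqrt{\mu_S},\qquad\frac d{dt}\frac{\rho^2}2\le\langle g_0,\theta\rangle+(\nu+C\sqrt\beta)\rho+\mu_S.\tag{18}$$
The second inequality uses $|m|e^{-|m|}\le1$.

Fix a large constant $T$. Since $\rho\le3\lambda+3t$, we can take $\nu,\beta$ so small that $(\nu+C\sqrt\beta)(1+\rho)\le1/T$ on $[0,T]$.

Up to time $t_0+S$ we have $\rho\le C\log T$. Afterwards, whenever $\rho\ge\rho_0$, (16) and (18) give $\frac d{dt}\rho^2/2\le1/T+\mu_S$. By (8), $\rho\le C\log T$ throughout $[0,T]$.

Some $t_*\in[T/2,T]$ satisfies (18) and $\|\dot\theta\|^2+\mu_S\le C\log^2T/T$. There $\|g_0\|\le C\log T/\sqrt T$. For large $T$, (16) forces $\rho\le\rho_0$, and then (17) gives $\mathcal E_0\le-c_1$.

By (7) and (9), for all $t\ge t_*$,
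$$\mathcal E_0(\theta_t)\le-c_1+2\mu_S(t_*)+C(\beta+\nu)\le-c_1/2.$$
Now (15) gives $\rho(t)\le\rho_1$ for $t\ge t_*$, where $\rho_1$ does not depend on $\nu$ or $\beta$.

For the soft rule, every $p_i$ is now bounded below along the trajectory, so $1/V_i$ is bounded. The proof of Proposition 3.2(iii) therefore works with a fixed $S$. Since $\int_{t-S}^t\|\dot\theta\|\to0$, eventually all samples are settled and $\dot\theta=\hat P[zw(m)]$. For the frozen rule, settling is not needed. In both cases,
$$\|\dot\theta-g(\theta)\|\le C\sqrt\beta\qquad\text{for almost all large }t.\tag{19}$$

**Step 3: proof of (b).** Fix $\nu>0$ as allowed above. At $\theta=\rho\theta_\star$ with $0\le\rho\le\rho_1$, the second coordinate of $g$ is
$$\nu\,\mathbb E\Big[1\{x^1x^2>0\}\,|x^2|\big(w(\rho|x^1|)+w(-\rho|x^1|)\big)\Big]\ge c\nu.$$
For general $\theta$, this coordinate is a continuous function of the first two coordinates of $\theta$ and the norm of the rest. That function does not depend on $d$. It is therefore at least $c\nu/2$ within a constant distance $2c_2$ of the segment $[0,\rho_1\theta_\star]$.

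Take $\beta$ small. By (19), at late times the second coordinate of $\theta$ increases at rate at least $c\nu/4$ in this neighborhood. But $\int_t^{t+1}\|\dot\theta\|\to0$. Hence $\theta_t$ eventually stays at distance at least $c_2$ from the segment. This gives $\varphi(\theta_t)\ge c_2/\rho_1$.

**Step 4: proof of (c).** Take $\nu=0$ and the soft rule. Eventually $\dot\theta=\hat P[zw(m)]$, which is Lipschitz in time and square integrable. So $\dot\theta\to0$.

Let $z_i^\perp=z_i-\zeta_i\theta_\star$ and $G(r)=\frac1N\sum_iz_i^\perp w(r\zeta_i)$. Since $w$ is Lipschitz, Cauchy–Schwarz gives $\|G(R)-\dot H\|\le C\|H\|$. Therefore
$$\liminf_{t\to\infty}\|H\|\ge c\min_{|r|\le\rho_1}\|G(r)\|.$$

Under uniform noise, the $z_i^\perp$ are standard Gaussian in dimension $d-1$ and independent of the $\zeta_i$. Hence $\mathbb E\int_{-\rho_1}^{\rho_1}\|G'\|^2\le Cd/N$. By Markov's inequality and Cauchy–Schwarz, with probability $0.95$,
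$$\|G(r)-G(r')\|\le C\sqrt{|r-r'|\,d/N}\qquad(|r|,|r'|\le\rho_1).$$

Except with probability $e^{-cN}$, at least half of the $|\zeta_i|$ are at most $1$. Given such $\zeta_i$, each $G(r)$ is an isotropic Gaussian with coordinate variance at least $c/N$. Its norm is at least $c\sqrt{d/N}$ except with probability $e^{-cd}$.

Take a union bound over a sufficiently fine grid of constant size. For $d\ge C$, the minimum of $\|G\|$ is at least $c\sqrt{d/N}$ with probability at least $0.9$. Since $\varphi\ge\|H\|/\rho_1$, this proves (c). ∎
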